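# Tempering the Knowledge Gradient: An Optimal Myopic Design for Active Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A myopic Bayesian design fixes a concave measure of posterior uncertainty and always runs the experiment with the largest expected one-step reduction in it. It has been unknown whether a design of this kind can attain Chernoff's optimal error exponent in general. We first show that two natural greedy rules do not. Entropy search is not rate optimal for Gaussian best arm identification with three or more arms, and a rule conjectured to be optimal by Kartik, Nayyar and Mitra fails with three hypotheses. We then answer the question positively. The exact one-step look ahead for a tempered version of the posterior error probability is rate optimal for arbitrary composite hypotheses in a compact model. It needs no horizon, randomization, forced exploration or allocation oracle. Within a regular class, we determine exactly which temperings work. The policy also attains the optimal expected sample size in Chernoff's sequential problem, and it is rate optimal at every instance of exponential-family bandit identification.

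## 1 Introduction

In active hypothesis testing, an agent repeatedly chooses one of $k$ experiments in order to learn which hypothesis contains an unknown state. Best arm identification (BAI) is a special case. Chernoff [2] found that the best error exponent is the value of a zero-sum game between experiments and wrong states. General procedures attain it by sampling from a solution of the game [2, 3, 4], tracking one [5], or learning one online [6]; see [7] for a recent general theory. For BAI and some related problems, top-two algorithms attain it as well [8, 9].

Bayesian practice mostly follows a simpler scheme, due to DeGroot [10]. One chooses a concave uncertainty function of the posterior and reduces it greedily. Shannon entropy gives information maximization and entropy search [11, 12], and the expected opportunity cost gives the knowledge gradient (KG) [13]. Such policies are often consistent [14], but their rates are poorly understood.

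Several greedy rules have been tried for Chernoff's problem. Chernoff proposed one and gave a counterexample to it [2, Section 7]. The extrinsic Jensen–Shannon rule [15] is optimal only under extra conditions. Kartik, Nayyar and Mitra conjectured that another rule is optimal [16]. They later obtained an optimal greedy rule by tuning it to a known horizon, and left stationary and sequential versions open [17]. To our knowledge, the basic question is unresolved: *is there an uncertainty function whose myopic policy is rate optimal in general?*

We approach it through the idea behind the improved knowledge gradient (iKG) of Yang, Gao and Ho [1]; see also [18]. They keep the one-step look ahead of KG and replace its terminal reward by a surrogate of the probability of correct selection, with one decaying term for each competitor. We carry this idea to general testing problems, where the speed of that decay turns out to decide optimality.

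**Contributions.** We disprove the conjecture of [16] (Proposition 2) and show that entropy search is not rate optimal for Gaussian BAI (Theorem 1). We construct an uncertainty function whose myopic policy, the tempered knowledge gradient (tKG), is rate optimal (Theorem 2). A regular tempering works if and only if it vanishes more slowly than every power of $u$ and faster than every power of $1/\log(1/u)$ (Theorem 3). We then treat sequential testing and bandit identification (Theorems 4 and 5).

The closest work is [17]. It sums the powers $\Pi(\lambda)^s$ over wrong hypotheses and observes that the one-step gain becomes a Kullback–Leibler divergence as $s\to0$. We use that observation. Its exponent $s$ is set from the horizon, and its states and outcomes are finite. Our uncertainty function is fixed once, allows continuous composite hypotheses, and produces its own exploration. The proofs also draw on potential-based online learning [19], the supermartingale argument of [14], and square-root martingales from Bayesian consistency theory [20]. For two Bernoulli arms, a loss from greedy entropy reduction was derived heuristically in [21].

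## 2 Myopic Designs and their Limitations

The state $\theta$ lies in a compact metric space $\Theta$ with prior $\Pi_0$. The hypotheses form a Borel partition $\Theta_1,\dots,\Theta_m$, $m\ge2$, into sets of positive prior mass. Experiment $i\in\{1,\dots,k\}$ returns an independent sample with density $p_i^\theta$. We assume that $p_i^\theta(y)$ is positive and continuous in $\theta$, and that
$$\int p_i^\theta\,\sup_{\lambda\in\Theta}\big|\log (p_i^\theta/p_i^\lambda)\big|<\infty\qquad\text{for all } i,\theta .$$
The divergence $D_i(\theta,\lambda)=\mathrm{KL}(p_i^\theta\|p_i^\lambda)$ is then continuous in $\lambda$. Two states are *distinguishable* if their laws differ under some experiment. We write $\mathbb P_\theta$ for the law under state $\theta$, and $\mathbb P$ for the joint law when $\theta\sim\Pi_0$.

In round $t$ the agent runs experiment $I_t$ and observes $Y_{t+1}$. Let $T_{t,i}$ count the uses of $i$ before round $t$, and let $w_{t,i}=T_{t,i}/t$. The posterior $\Pi_t$ has density
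$$f_t(\lambda)=\frac1{Z_t}\prod_{s<t}\frac{p^\lambda_{I_s}(Y_{s+1})}{p^\theta_{I_s}(Y_{s+1})}$$
with respect to $\Pi_0$, where $Z_t$ is the normalizing constant.

Let $\Lambda=\Lambda(\theta)$ be the union of the hypotheses not containing $\theta$, and let $\bar\Lambda$ be the support of $\Pi_0$ restricted to $\Lambda$. As in [1, 8], we study the posterior error $e_t=\Pi_t(\Lambda)$. For probability vectors $w$, define
$$\Gamma(\theta,w)=\min_{\lambda\in\bar\Lambda}\sum_i w_iD_i(\theta,\lambda),\qquad \Gamma^*(\theta)=\max_w\Gamma(\theta,w).$$
The following fact is standard (compare [8]).

**Proposition 1.** *For any policy and any $\theta$ in the support of $\Pi_0$, $\mathbb P_\theta$-almost surely,*
$$\sup_{\lambda}\Big|\log f_t(\lambda)+\sum_iT_{t,i}D_i(\theta,\lambda)\Big|=o(t),\qquad -\frac1t\log e_t=\Gamma(\theta,w_t)+o(1).\tag{1}$$

Thus no policy has an exponent above $\Gamma^*(\theta)$. A policy is *rate optimal* if $-t^{-1}\log e_t\to\Gamma^*(\theta)$.

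An *uncertainty function* is a nonnegative concave function $U$ of the posterior. Given a posterior $\Pi$, let $q_i=\int p_i^\lambda\,\Pi(d\lambda)$, and let $\Pi^{i,Y}$ be the update after outcome $Y$ of experiment $i$. The gain is
$$G_i^U(\Pi)=U(\Pi)-\mathbb E_{Y\sim q_i}U(\Pi^{i,Y})\ \ge 0 .$$
The *myopic policy* for $U$ plays $I_t=\arg\max_iG_i^U(\Pi_t)$, with ties broken by index. It is the exact one-step look ahead for the terminal reward $-U$.

We first examine the KLZ rule of [16]. To verify a state $\theta$ in a finite model, it plays the experiment maximizing $\sum_{\lambda\ne\theta}\Pi_t(\lambda)D_i(\theta,\lambda)$. It was conjectured to be asymptotically optimal.

**Proposition 2.** *There is a problem with three states and three binary experiments in which the KLZ rule satisfies $\limsup_t -t^{-1}\log e_t\le\frac{11}{12}\Gamma^*(\theta)<\Gamma^*(\theta)$, almost surely and in expectation.*

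Entropy search is the myopic policy for $U(\Pi)=-\sum_a\Pi(\Theta_a)\log\Pi(\Theta_a)$. Consider it for BAI, where $\Theta=[-B,B]^k$, the prior has a continuous positive density, $p_i^\theta=\mathcal N(\theta_i,\sigma_i^2)$, and $\Theta_a$ says that arm $a$ is best.

**Theorem 1.** *Let $\theta$ be an interior point with a unique best arm, and suppose that two of the other arms have different means. Under entropy search, $\mathbb P_\theta$-almost surely,*
$$\liminf_{t\to\infty}-\frac1t\log e_t<\Gamma^*(\theta).$$

The two failures have a common cause. Both rules weight competitors by their posterior probabilities, and one sample changes the ratios of these weights by a constant factor. Optimal sampling requires a finer balance.

*Remark.* The index proposed in [1] is also not rate optimal in general. For $k\ge3$ and equal variances, its sampling rates cannot converge to the optimal ones, contrary to Theorem 1 of [1]; see Appendix C. We use the design idea of [1] and none of its theorems.

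## 3 Tempered Knowledge Gradient

For a posterior $\Pi$ with density $f$, the posterior probability of false selection is $\min_a\int_{\Theta\setminus\Theta_a}f\,d\Pi_0$. We replace $f$ by $\varphi(f)$ and set
$$F_a(\Pi)=\int_{\Theta\setminus\Theta_a}\varphi(f)\,d\Pi_0,\qquad \psi(x)=\varphi(e^{-x}),\qquad \eta(x)=-\frac{\psi'(x)}{\psi(x)} .$$

We call $\varphi:(0,\infty)\to(0,\infty)$ a *profile* if it has the following properties.

- It is increasing, concave and continuously differentiable, with $\varphi(0+)=0$ and $\inf_u\varphi(u)/u>0$.
- The function $\eta$ is eventually monotone and regularly varying, and $x\eta(x)$ has a limit in $[0,\infty]$.

Regular variation means that $\eta(cx)/\eta(x)\to c^\rho$ for some real $\rho$ and all $c>0$. This convergence is automatically locally uniform in $c$ [22]. Near zero, a profile can equal $u^\alpha$ with $0<\alpha\le1$, or $u\log(1/u)$, or $(\log(1/u))^{-b}$ with $b>0$. Our choice is
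$$\varphi_*(u)=\begin{cases}\exp\big(-\sqrt{\log(1/u)}\big),&u\le 1/e,\\ (u+1/e)/2,&u>1/e.\end{cases}$$
For $x\ge1$ it has $\psi(x)=e^{-\sqrt x}$ and $\eta(x)=1/(2\sqrt x)$. It is concave because $\varphi_*'(e^{-x})=e^{x-\sqrt x}/(2\sqrt x)$ increases from $1/2$ on $[1,\infty)$.

The best experiments depend on the state and not only on its hypothesis, so we add a term that rewards learning the state. A *separating family* is a countable collection $(i_l,A_l,B_l,s_l)_{l\ge1}$, with $A_l,B_l\subset\Theta$ nonempty and open and $s_l\in(0,1]$, such that:

- under experiment $i_l$, every mixture over $A_l$ is at total variation (TV) distance at least $s_l$ from every mixture over $B_l$;
- every ordered pair of distinguishable states lies in some $A_l\times B_l$.

Such a family always exists. If two states are at TV distance $3s$ under some experiment, take the TV balls of radius $s$ around them, which are open by Scheffé's lemma. Then pass to a countable subcover of the set of distinguishable pairs.

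Given positive summable weights $c_l$, define
$$U(\Pi)=\min_aF_a(\Pi)+R(\Pi),\qquad R(\Pi)=\sum_lc_l\sqrt{\Pi(A_l)\Pi(B_l)} .\tag{2}$$
This function is nonnegative, concave and at most $\varphi(1)+\sum_lc_l$. We ask that weakly separated pairs have small weight:
$$\sum_{l:\ s_l^3<\eta(x)}c_l\le\psi(x)\qquad\text{for all large }x.\tag{3}$$
If $\eta\to0$, choose $x_l$ with $\eta\le s_l^3$ on $[x_l,\infty)$. Then $c_l=2^{-l}\psi(x_l)$ satisfies (3). For $\varphi_*$ we may take $c_l=2^{-l}\exp(-s_l^{-3})$.

> **Algorithm 1: tKG**
>
> **Input:** the function $U$ in (2), with $\varphi=\varphi_*$ and weights satisfying (3).
>
> For $t=0,1,\dots$: play $I_t=\arg\max_iG^U_i(\Pi_t)$, observe $Y_{t+1}$, and update the posterior.
>
> **Output at any time:** $\arg\max_a\Pi_t(\Theta_a)$.

**Theorem 2.** *Under tKG, for $\Pi_0$-almost every $\theta$, $\mathbb P_\theta$-almost surely,*
$$\lim_{t\to\infty}-\frac1t\log e_t=\Gamma^*(\theta).$$

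The hypotheses need not be convex, the optimal allocation need not be unique, and an experiment may be uninformative for some pairs of states. The next theorem identifies the properties of $\varphi_*$ that matter.

**Theorem 3.** *Let $\varphi$ be a profile, and consider the myopic policy for (2).*

*(a) If $\eta(x)\to0$ and $x\eta(x)\to\infty$, then in every problem, with weights satisfying (3), $-t^{-1}\log e_t\to\Gamma^*(\theta)$ in $\mathbb P$-probability.*

*(b) Otherwise, there is a problem with at most three states and two binary experiments in which this convergence fails for every separating family and all weights.*

The condition $\eta\to0$ makes the weights on competitors change slowly and turns the gain into an average of Kullback–Leibler divergences. The condition $x\eta(x)\to\infty$ concentrates those weights on the hardest competitors.

## 4 Variant Problems

### 4.1 Sequential Testing

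In Chernoff's original problem, $\Theta$ is finite and the agent also decides when to stop. Assume that $\pi_{\min}=\min_\lambda\Pi_0(\lambda)>0$ and that states in different hypotheses are distinguishable. Then $\Gamma^*(\theta)>0$ for all $\theta$.

Take the ordered pairs of distinguishable singletons as the separating family, with unit weights. Condition (3) holds because the family is finite. When all states are distinguishable,
$$U(\Pi)=\min_a\sum_{\lambda\notin\Theta_a}\Pi_0(\lambda)\,\varphi_*\!\Big(\frac{\Pi(\lambda)}{\Pi_0(\lambda)}\Big)+\sum_{\lambda\ne\lambda'}\sqrt{\Pi(\lambda)\Pi(\lambda')},$$
so one function on the simplex serves for all sets of experiments. Stop at
$$\tau_\delta=\min\{t:\max_a\Pi_t(\Theta_a)\ge1-\delta\pi_{\min}\}$$
and report the maximizing hypothesis.

**Theorem 4.** *For every $\theta$, this test errs with probability at most $\delta$, and*
$$\lim_{\delta\to0}\frac{\mathbb E_\theta\tau_\delta}{\log(1/\delta)}=\frac1{\Gamma^*(\theta)} .$$
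*No family of tests with error at most $\delta$ at all states has a smaller lower limit.*

The sampling rule is deterministic, depends only on the current posterior, and does not use $\delta$. It provides the stationary, sequential counterpart of the rule in [17].

### 4.2 Identification in Exponential-Family Bandits

Let arm $i$ follow a minimal exponential family with natural parameter $\theta_i\in\Theta^{(i)}$. Here $\Theta^{(i)}$ is compact and convex, has nonempty interior, and lies in the interior of the natural parameter space. Let $\Theta=\prod_i\Theta^{(i)}\subset\mathbb R^d$, and let the prior density be bounded away from zero and infinity.

The partition is arbitrary. It may encode the best arm, the top arms, the set of $\epsilon$-good arms, the set of feasible arms or the Pareto set. In this setting Theorem 2 has no exceptional states.

**Theorem 5.** *Under tKG, for every $\theta\in\Theta$, $-t^{-1}\log e_t\to\Gamma^*(\theta)$ holds $\mathbb P_\theta$-almost surely.*

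## 5 Conclusion

Looking one step ahead costs nothing in the error exponent of active hypothesis testing, provided that the uncertainty function is suitably tempered. Shannon entropy and all fixed powers of the posterior fail, and Theorem 3 gives the exact range of regular profiles that succeed. Our results are asymptotic and assume that gains are evaluated exactly. Finite-sample performance and numerical integration in continuous models remain to be studied.

## A Proof of Proposition 1

Realize the outcomes of each experiment as an i.i.d. sequence that is read in order. The uniform strong law applies to continuous functions on a compact space with an integrable envelope. It shows that the first $n$ outcomes of experiment $i$ have log-likelihood ratio $nD_i(\theta,\lambda)+o(n)$, uniformly in $\lambda$. Hence, uniformly,
$$Z_tf_t(\lambda)=\exp\Big(-\sum_iT_{t,i}D_i(\theta,\lambda)+o(t)\Big).$$
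The functions $D_i(\theta,\cdot)$ are nonnegative and continuous, and they vanish at the support point $\theta$. So $Z_t=e^{o(t)}$, which gives the first claim.

Balls of a fixed radius centered in the compact set $\bar\Lambda$ meet $\Lambda$ in sets whose prior mass is bounded below. By uniform continuity, for each $\epsilon>0$,
$$\inf_w\ \Pi_0\Big\{\lambda\in\Lambda:\sum_iw_iD_i(\theta,\lambda)\le\Gamma(\theta,w)+\epsilon\Big\}>0.\tag{4}$$
Integrating $f_t$ over $\Lambda$ and using (4) gives the second claim. ∎

## B Proof of Proposition 2

The states $0,1,2$ are separate hypotheses, and $\theta=0$. Each experiment is a coin toss that is fair under state 0.

Experiment 3 has heads probability $1/4$ under state 1 and $3/4$ under state 2. Thus $D_3(0,1)=D_3(0,2)=c$, where $c=\frac12\log\frac43$. Experiment $j\in\{1,2\}$ is fair except under state $j$, where its bias is chosen to make $D_j(0,j)=5c/3$. Averaging over the two wrong states gives
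$$\Gamma(0,w)\le c\,(5+w_3)/6,\qquad \Gamma^*(0)=c .$$

KLZ plays experiment 3 only when $\Pi_t(1)/\Pi_t(2)\in[2/3,3/2]$. That experiment multiplies the ratio by $3$ or $1/3$, so it is never played twice in a row. Hence $\limsup_t w_{t,3}\le1/2$, and (1) gives the bound $11c/12$. Since $t^{-1}\log e_t$ is uniformly bounded, the bound also holds in expectation. ∎

## C Proof of Theorem 1

Let arm 1 be best, let $\theta_2\ne\theta_3$, and put $\Delta_j=\theta_1-\theta_j$. Here
$$\Gamma(\theta,w)=\min_{j\ge2}\frac{\Delta_j^2}{2(\sigma_1^2/w_1+\sigma_j^2/w_j)} .$$
This function has a unique maximizer $w^*$, and its entries are positive [23, 9]. With $v_i=\sigma_i^2/w_i^*$, it satisfies
$$\frac{\Delta_j^2}{2(v_1+v_j)}=\Gamma^*\quad(j\ge2),\qquad\sum_{j\ge2}r_j=1,\quad\text{where } r_j=\Big(\frac{w_j^*\sigma_1}{w_1^*\sigma_j}\Big)^2.\tag{5}$$
By (1), it suffices to show that the event $\{w_t\to w^*\}$ is null. We work on this event, on which the sample means $m_{t,i}$ converge to $\theta_i$ almost surely.

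Put $x_j=\theta_1-\Delta_jv_1/(v_1+v_j)$ and $\kappa_j=(x_j-\theta_j)^2/(2\sigma_j^2)$. Then $(\theta_1-x_j)^2/(2\sigma_1^2)=r_j\kappa_j$. Let $\lambda^{(j)}$ be $\theta$ with coordinates $1$ and $j$ replaced by $x_j$. It is an interior point of $\Theta$. By (5), $(\theta_1-x_j)^2<2v_1\Gamma^*<\Delta_l^2$, so $x_j>\theta_l$ for all $l\ge2$.

**The posterior.** We have $\Pi_t\propto gN_t$, where $g$ is the prior density extended by zero and $N_t=\bigotimes_i\mathcal N(m_{t,i},\sigma_i^2/T_{t,i})$. Under $N_t$, put $W=\lambda_j-\lambda_1$. Gaussian regression writes $\lambda$ as the sum of three terms:

- $\mathbb E[\lambda\mid W=0]$, which tends to $\lambda^{(j)}$;
- a bounded vector times $W$;
- a centered vector independent of $W$, with covariance $O(1/t)$.

The variable $W$ has negative mean and variance $O(1/t)$, so it tends to zero in probability conditionally on $W>0$. Thus $N_t(\cdot\mid W>0)$ converges weakly to the point mass at $\lambda^{(j)}$.

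Up to null sets, $\Theta_j$ is contained in $\{W>0\}$ and coincides with it near $\lambda^{(j)}$. Therefore $\Pi_t(\cdot\mid\Theta_j)$ has the same limit, and
$$\Pi_t(\Theta_j)\sim\frac{g(\lambda^{(j)})}{g(\theta)}\,\Phi(-z_{t,j}),\qquad z_{t,j}=\frac{m_{t,1}-m_{t,j}}{\sqrt{\sigma_1^2/T_{t,1}+\sigma_j^2/T_{t,j}}},\tag{6}$$
where $\Phi$ is the standard normal distribution function.

**The gains.** The entropy gain is $G_i=\sum_a\Pi_t(\Theta_a)\,\mathrm{KL}(q_{i|a}\|q_i)$, where $q_{i|a}$ is the predictive density given $\Theta_a$. Every mixture over $\Theta$ lies within a factor $e^{C(1+|y|)}$ of the $\mathcal N(0,\sigma_i^2)$ density.

For $j\ge2$, dominated convergence gives $\mathrm{KL}(q_{i|j}\|q_i)\to(\lambda_i^{(j)}-\theta_i)^2/(2\sigma_i^2)$. The difference $q_{i|1}-q_i$ is $e_t$ times a difference of two mixtures, so $\mathrm{KL}(q_{i|1}\|q_i)\le\chi^2(q_{i|1}\|q_i)=O(e_t^2)$. With $y_{t,j}=\kappa_j\Pi_t(\Theta_j)$, we obtain
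$$G_j=y_{t,j}+o(e_t)\quad(j\ge2),\qquad G_1=\sum_{j\ge2}r_jy_{t,j}+o(e_t).$$

The $r_j$ are positive and sum to one, and $\max_jy_{t,j}$ is of order $e_t$. Along the rounds with $I_t=1$, it follows that $y_{t,2}/y_{t,3}\to1$. By (5), $z_{t,2}/z_{t,3}\to1$. So (6) and Mills' ratio give
$$X_t:=\frac{z_{t,3}^2-z_{t,2}^2}2+\log\frac{\kappa_2\,g(\lambda^{(2)})}{\kappa_3\,g(\lambda^{(3)})}\longrightarrow0\quad\text{along the rounds with }I_t=1.\tag{7}$$

**The sampling rate of the best arm.** The process $X$ changes only in *active* rounds $s$, meaning those with $I_s\in\{1,2,3\}$. In such a round, $X_{s+1}$ is a quadratic polynomial in the new standard normal noise $\xi$, with coefficients determined by the past. The quadratic coefficient tends to zero. For $I_s=1,2,3$, the linear coefficient tends respectively to
$$\frac{2\Gamma^*\sigma_1}{w_1^*}\Big(\frac1{\Delta_3}-\frac1{\Delta_2}\Big),\qquad\frac{2\Gamma^*\sigma_2}{w_2^*\Delta_2},\qquad-\frac{2\Gamma^*\sigma_3}{w_3^*\Delta_3}.$$
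All three exceed some $\beta>0$ in absolute value. On any bounded interval of $\xi$, the polynomial is therefore eventually monotone with absolute slope at least $\beta$. So the conditional probability of $|X_{s+1}|\le\epsilon$ has upper limit at most $\epsilon/\beta$ over active rounds.

By the strong law for bounded martingale differences, the active rounds with $|X_{s+1}|\le\epsilon$ have upper density at most $\epsilon/\beta$. Map each large $t$ with $I_t=1$ to the last active round $s<t$. This map is injective, and $X_t=X_{s+1}$. By (7), $w_1^*\le\epsilon/\beta$ for every rational $\epsilon>0$, which is a contradiction. ∎

*Proof of the remark.* The index of [1] measures the decrease of $\sum_{j\ge2} e^{-z_{t,j}^2/2}$ when $1/T_{t,i}$ is replaced by $(T_{t,i}+2)/(T_{t,i}+1)^2$. This replacement increases $T_{t,i}$ by $1/(T_{t,i}+2)$. If $w_t\to w^*$, differentiation gives
$$\mathrm{iKG}_{t,j}\sim \frac{\kappa_je^{-z_{t,j}^2/2}}{T_{t,j}}\quad(j\ge 2),\qquad \mathrm{iKG}_{t,1}\sim\sum_{j\ge2}r_j\frac{w_j^*}{w_1^*}\,\mathrm{iKG}_{t,j}.$$
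For equal variances and $k\ge3$, (5) implies $w_j^*<w_1^*$. Arm 1 is then eventually never played, which contradicts $w_1^*>0$. ∎

## D Proof of Theorems 2 and 3(a)

We bound the gain from below, prove consistency, and then derive the rate. Throughout, $\eta\to0$, $x\eta(x)\to\infty$, and (3) holds. Then $\eta$ is nonincreasing on some $[x_0,\infty)$, and
$$\frac{\psi(cx)}{\psi(x)}=\exp\Big(-\int_x^{cx}\eta\Big)\to0\qquad\text{for every }c>1.\tag{8}$$
Write $G=\max_iG_i^U$. Both summands of (2) are concave, so each has nonnegative gain.

### The gain

Experiment $i$ multiplies $\Pi(A)$ by $q_{i|A}(Y)/q_i(Y)$, where $q_{i|A}$ is the predictive density given $A$. Hence
$$G_i^R=\sum_lc_l\sqrt{\Pi(A_l)\Pi(B_l)}\,\Big(1-\int\sqrt{q_{i|A_l}\,q_{i|B_l}}\Big).$$
Use $1-\int\sqrt{pq}\ge\mathrm{TV}(p,q)^2/2$, average over $i$, and apply (3). For all posteriors and all large $x$,
$$G\ \ge\ \frac1{2k}\sum_lc_ls_l^2\sqrt{\Pi(A_l)\Pi(B_l)}\ \ge\ \frac{\eta(x)^{2/3}}{2k}\big(R-\psi(x)\big).\tag{9}$$

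For the other summand, let $h(u)=u\varphi'(u)=\eta(\log(1/u))\varphi(u)$ and
$$b_u(r)=r-1-\frac{\varphi(ur)-\varphi(u)}{h(u)}=r-1-\int_1^r\frac{h(us)}{h(u)}\frac{ds}s .$$
Concavity gives $b_u\ge0$. Since $\eta\to0$ and $\eta$ is regularly varying, $h(us)/h(u)\to1$ as $u\to0$, locally uniformly in $s>0$. Consequently,
$$b_u(r)\to r-1-\log r\quad\text{locally uniformly in }r>0.\tag{10}$$
Experiment $i$ multiplies $f(\lambda)$ by $p_i^\lambda/q_i$, which has mean one under $q_i$. Thus
$$G_i^{F_a}=\int_{\Theta\setminus\Theta_a}h(f(\lambda))\Big[\int q_i\,b_{f(\lambda)}(p_i^\lambda/q_i)\Big]\Pi_0(d\lambda).\tag{11}$$

**Lemma 1.** *Fix $\theta$ and $\zeta>0$. There is $\epsilon>0$ such that $\int q\,b_u(p_i^\lambda/q)\ge D_i(\theta,\lambda)-\zeta$ for all $i$ and $\lambda$, all $u\le\epsilon$, and all positive densities $q$ with $\mathrm{TV}(q,p_i^\theta)\le\epsilon$.*

*Proof.* Otherwise, for some $i$, the inequality fails along sequences $u_n\to0$, $\lambda_n\to\lambda$ and $q_n\to p_i^\theta$ in $L^1$. Pass to a subsequence along which $q_n$ converges almost everywhere. By (10) and Fatou's lemma, the integrals have lower limit at least $D_i(\theta,\lambda)$. This contradicts the continuity of $D_i(\theta,\cdot)$. ∎

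**Lemma 2.** *Fix $\theta$, $0<\gamma'<\Gamma^*(\theta)$ and $C>0$. Write $F=\int_\Lambda\varphi(f)\,d\Pi_0$. There are $\epsilon,K,x_1>0$ with the following property. If a posterior satisfies*
$$\max_i\mathrm{TV}(q_i,p_i^\theta)\le\epsilon\qquad\text{and}\qquad\Pi(\Lambda)\le\min\{\epsilon,\,CR(\Pi)\},$$
*then $U=F+R$ at $\Pi$, and*
$$G(\Pi)\ge\gamma'\eta(x)\big(U(\Pi)-K\psi(x)\big)\qquad\text{for all }x\ge x_1.\tag{12}$$

*Proof.* Jensen's inequality gives $F\le\varphi(\epsilon)$. For a wrong hypothesis $a$, we have $F_a\ge(1-\epsilon)\inf_u\varphi(u)/u$. So for small $\epsilon$ the minimum in (2) equals $F$. After an update the minimum is at most the updated $F$, and therefore $G\ge G_i^F$ for every $i$.

Choose $\gamma''\in(\gamma',\Gamma^*(\theta))$. Average (11) over $i$ with an optimal allocation, and apply Lemma 1. For small $\epsilon$ and some $u_0\le e^{-x_0}$,
$$G\ge\gamma''\int_{\Lambda\cap\{f\le u_0\}}h(f)\,d\Pi_0\ge\gamma''\eta(x)\int_{\Lambda\cap\{e^{-x}\le f\le u_0\}}\varphi(f)\,d\Pi_0 .$$
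The set $\{f<e^{-x}\}$ contributes at most $\psi(x)$ to $F$. By concavity, the set $\{f>u_0\}$ contributes at most $\Pi(\Lambda)\varphi(u_0)/u_0$. With $C'=1+C\varphi(u_0)/u_0$, it follows that
$$G\ge\gamma''\eta(x)\big(U-\psi(x)-C'R\big).$$
By (9), $R\le\psi(x)+2k\,\eta(x)^{-2/3}G$. Substituting gives
$$\big(1+2k\gamma''C'\eta(x)^{1/3}\big)\,G\ge\gamma''\eta(x)\big(U-(1+C')\psi(x)\big).$$
The factor on the left is at most $\gamma''/\gamma'$ for large $x$. This proves (12) with $K=1+C'$. ∎

Fix $0<\gamma<\gamma'$. Let $K$ and $t_0$ be positive integers with $\gamma t_0\ge x_0$ and $\gamma'\eta(\gamma t_0)\le1$. Let $E_t=E_t(K,t_0)$ be the event that the inequality in (12) holds for $\Pi=\Pi_s$ and $x=\gamma s$ whenever $t_0\le s<t$. Put $E_\infty=\bigcap_tE_t$. These events depend on the observations only.

**Lemma 3.** *There is a constant $C_0$ such that $\mathbb E[U(\Pi_t);E_t]\le C_0\,\psi(\gamma t)$ for all $t\ge t_0$.*

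*Proof.* Call the expectation $a_t$, and abbreviate $\eta_t=\eta(\gamma t)$ and $\psi_t=\psi(\gamma t)$. Under $\mathbb P$, the conditional mean of $U(\Pi_{t+1})$ is $U(\Pi_t)-G(\Pi_t)$. The event $E_{t+1}\subset E_t$ is known in round $t$. Hence
$$a_{t+1}\le(1-\gamma'\eta_t)a_t+\gamma'K\eta_t\psi_t .$$
Since $\eta$ is nonincreasing, $\psi_{t+1}\ge(1-\gamma\eta_t)\psi_t$. The claim follows by induction, with $C_0=\max\{a_{t_0}/\psi_{t_0},\ \gamma'K/(\gamma'-\gamma)\}$. ∎

### Consistency

Call a sample path *consistent at $\theta$* if (1) holds and
$$\liminf_t\Pi_t(A_l)>0\quad\text{and}\quad\Pi_t(B_l)\to0\qquad\text{whenever }\theta\in A_l.\tag{13}$$

This holds $\mathbb P$-almost surely. Indeed, telescoping gives $\sum_t\mathbb E\,G(\Pi_t)\le U(\Pi_0)$, so $G(\Pi_t)\to0$ almost surely. By (9), $\Pi_t(A_l)\Pi_t(B_l)\to0$ for every $l$. The martingale $\Pi_t(A_l)$ converges to the conditional probability of $\{\theta\in A_l\}$ given all observations. That limit is almost surely positive on $\{\theta\in A_l\}$, which proves (13).

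**Lemma 4.** *Let $0<\gamma_1<\gamma_2<\gamma<\gamma'<\Gamma^*(\theta)$. A path that is consistent at $\theta$ lies in $E_\infty(K,t_0)$ for some $K$ and $t_0$. On such a path, for all large $t$,*
$$\Gamma(\theta,w_t)\le\gamma_1\quad\Longrightarrow\quad U(\Pi_t)\ge\psi(\gamma_2t).\tag{14}$$

*Proof.* Let $S$ be a compact set of states distinguishable from $\theta$. It is covered by finitely many $B_l$ with $\theta\in A_l$. By (13), $\Pi_t(S)\to0$. Since $\Pi_t(B_l)\le\sqrt{\Pi_t(B_l)}$, we also get $\Pi_t(S)\le CR(\Pi_t)$ for large $t$, where $C$ depends on the path.

Apply this to $S=\bar\Lambda$, which is allowed because $\Gamma^*(\theta)>0$. Apply it also to $S=\{\lambda:\mathrm{TV}(p_i^\lambda,p_i^\theta)\ge\zeta\}$ for each $\zeta>0$, which shows that $\mathrm{TV}(q_i,p_i^\theta)\to0$. Lemma 2 then applies for all large $t$, proving the first claim.

Now fix $\gamma_3\in(\gamma_1,\gamma_2)$. Suppose that $t$ is large and $\Gamma(\theta,w_t)\le\gamma_1$. By (1) and (4), $f_t\ge e^{-\gamma_3t}$ on a subset of $\Lambda$ whose prior mass is at least a constant $c>0$. Hence $U(\Pi_t)\ge F(\Pi_t)\ge c\,\psi(\gamma_3t)$. By (8), this exceeds $\psi(\gamma_2t)$ for large $t$. ∎

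### Asymptotic optimality

Fix rationals $0<\gamma_1<\gamma_2<\gamma<\gamma'$. Up to a $\mathbb P$-null set, the event $\{\Gamma^*(\theta)>\gamma'\}$ is covered by the countably many events $E_\infty(K,t_0)$. For each of them, Lemma 3 and Markov's inequality give
$$\mathbb P\big(U(\Pi_t)\ge\psi(\gamma_2t),\ E_\infty\big)\le C_0\,\frac{\psi(\gamma t)}{\psi(\gamma_2t)} .\tag{15}$$
The right side tends to zero by (8). Together with (14), this yields
$$\mathbb P\big(\Gamma^*(\theta)>\gamma',\ \Gamma(\theta,w_t)\le\gamma_1\big)\to0 .$$
This holds for all rationals $0<\gamma_1<\gamma'$, and $0\le\Gamma(\theta,w_t)\le\Gamma^*(\theta)<\infty$. So $\Gamma(\theta,w_t)\to\Gamma^*(\theta)$ in probability. By (1), Theorem 3(a) follows.

For $\varphi_*$, the right side of (15) equals $C_0\exp(-(\sqrt\gamma-\sqrt{\gamma_2})\sqrt t)$ for large $t$, which is summable. By the Borel–Cantelli lemma and (14), $\liminf_t\Gamma(\theta,w_t)\ge\gamma_1$ almost surely on $\{\Gamma^*(\theta)>\gamma'\}$. Taking all rationals, and using (1) and Fubini's theorem, proves Theorem 2. ∎

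## E Proof of Theorem 3(b)

Concavity gives $0<\eta\le1$, so $\eta$ has a limit $\alpha\in[0,1]$. In both examples below, the prior is uniform, each state is its own hypothesis, and the true state is $0$.

**Case $\alpha>0$.** Let $\Theta=\{0,1\}$ and $u=\Pi(1)$. For $u\le1/2$,
$$U=\tfrac12\varphi(2u)+c\sqrt{u(1-u)},\qquad c=\textstyle\sum_lc_l .$$
This function is regularly varying at zero with index $\rho=\min\{\alpha,1/2\}$. For a binary experiment, it follows that as $u\to0$,
$$G_i^U/U\to1-\sum_yp_i^0(y)^{1-\rho}\,p_i^1(y)^{\rho}.$$

Let experiment 2 have $p_2^0=(1-v,v)$ and $p_2^1=(v,1-v)$, with $v$ so small that $v^\rho+v^{1-\rho}<1/2$. Its limit exceeds $1/2$. Let experiment 1 have $p_1^0=(\frac12,\frac12)$ and $p_1^1=(\epsilon,1-\epsilon)$, with $\epsilon<1/2$. Its limit is at most $1/2$.

Both experiments are informative, so $\Pi_t(1)\to0$ by (1). Eventually only experiment 2 is played, and the exponent is $D_2(0,1)$. But $\Gamma^*(0)\ge D_1(0,1)$, which is arbitrarily large for small $\epsilon$.

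**Case $x\eta(x)\to b<\infty$.** Now $\psi(cx)/\psi(x)\to c^{-b}$, so $H=\eta\psi$ is regularly varying. Let $\Theta=\{0,1,2\}$. Experiment $j\in\{1,2\}$ is a coin that is fair except under state $j$. Write $D_j=D_j(0,j)$, and choose the biases so that $D_1>D_2>0$. The unique optimal allocation satisfies $w_j^*D_j=\Gamma^*$ for $j=1,2$.

Suppose that the exponent converges to $\Gamma^*$ in probability. Then $w_t\to w^*$ in probability. Since the counts are monotone, also $\sup_{t\le s\le2t}|w_s-w^*|\to0$ in probability. Pass to a subsequence of $t$ along which this holds almost surely. The estimates below are uniform over $s\in[t,2t]$.

By (1), $-\log f_s(j)=\Gamma^*s+o(s)$ for $j=1,2$. The likelihood ratios are bounded, so hypothesis 0 attains the minimum in (2) both before and after the next observation. Also $0\le G_j^R\le R$, and $R$ is exponentially small in $s$, while $H$ is bounded below by a power. Hence (10) and (11) give
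$$G_j^U(\Pi_s)=\tfrac13H(\Gamma^*s)\,(D_j+o(1)).$$
Thus experiment 2 is not played during $[t,2t]$, which contradicts $w_2^*>0$. ∎

## F Proof of Theorem 4

**A bound for all posteriors.** Fix $0<\gamma<\gamma'<\min_\theta\Gamma^*(\theta)$, and let $M=|\Theta|$. We show that (12) holds for every posterior, with common $K$ and $x_1$.

Let $\hat\theta$ be a state of largest posterior mass, so that $\Pi(\hat\theta)\ge1/M$. The states distinguishable from $\hat\theta$ have total mass at most $\sqrt M R(\Pi)$. This mass bounds both $\Pi(\Lambda(\hat\theta))$ and $\mathrm{TV}(q_i,p_i^{\hat\theta})$.

Take $C=\sqrt M$ in Lemma 2, with constants valid for all $M$ states. If $\sqrt MR\le\epsilon$, the lemma applies at $\hat\theta$. Otherwise (9) gives
$$G\ge\frac{\eta(x)^{2/3}}{2k}\Big(\frac{\epsilon}{\sqrt M}-\psi(x)\Big),$$
which exceeds $\gamma'\eta(x)\sup U$ for large $x$. So (12) holds in both cases. Lemma 3 now gives $\mathbb E\,U(\Pi_t)\le C_0e^{-\sqrt{\gamma t}}$ for large $t$.

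**The expected sample size.** Put $L=\log(M/(\delta\pi_{\min}))$, with $\delta$ small enough that $L\ge1$. If $\tau_\delta>t$, then outside each hypothesis there is a state with $f_t\ge e^{-L}$. Hence $U(\Pi_t)\ge\pi_{\min}e^{-\sqrt L}$, and
$$\mathbb P_\theta(\tau_\delta>t)\le C_0\pi_{\min}^{-2}\exp\big(\sqrt L-\sqrt{\gamma t}\big).$$
For $t\ge4L/\gamma$, this is at most a constant times $e^{-\sqrt{\gamma t}/2}$. Therefore
$$\mathbb E_\theta\tau_\delta\le\mathbb E_\theta\min\{\tau_\delta,4L/\gamma\}+O(1).$$
Theorem 2 gives $\limsup_{\delta\to0}\tau_\delta/L\le1/\Gamma^*(\theta)$ almost surely. The reverse Fatou lemma then gives the same bound for $\mathbb E_\theta\tau_\delta/L$.

**The error and the lower bound.** The error probability under $\mathbb P$ is at most $\delta\pi_{\min}$, so it is at most $\delta$ under each $\mathbb P_\theta$. By [24, Lemma 1], every almost surely terminating test with error at most $\delta<1/2$ at all states satisfies
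$$\sum_i\mathbb E_\theta[T_{\tau,i}]\,D_i(\theta,\lambda)\ge(1-2\delta)\log\frac{1-\delta}\delta\qquad\text{for all }\lambda\in\Lambda .$$
The minimum of the left side over $\lambda$ is at most $\Gamma^*(\theta)\,\mathbb E_\theta\tau$. This proves the lower bound. ∎

## G Proof of Theorem 5

**Consistency.** Fix $\theta$ and work under $\mathbb P_\theta$. The measure $\Pi_t$ is within constant factors of the product of the single-arm posteriors under uniform priors. If arm $i$ is played infinitely often, its factor concentrates at $\theta_i$, by the first part of (1) for that arm alone. The $i$-th marginal of $\Pi_t$ then concentrates as well.

For such an arm, let $f'$ be the posterior density after one more pull. Then
$$\epsilon_{t,i}:=\mathbb E_{Y\sim q_i}\|f'-f_t\|_{L^1(\Pi_0)}=\int\|p_i^\lambda-q_i\|_1\,\Pi_t(d\lambda)\to0 .$$
Subadditivity of $\varphi$ and of the square root, together with Jensen's inequality, gives
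$$G_i^U(\Pi_t)\le\varphi(\epsilon_{t,i})+\sqrt{\epsilon_{t,i}}\sum_lc_l\to0 .$$
Eventually only such arms are played, so $G(\Pi_t)\to0$.

Suppose that the set $J$ of arms played finitely often is nonempty. The product measure then converges weakly to a measure with support $\{\lambda:\lambda_i=\theta_i\text{ for }i\notin J\}$. Two distinct points of this support are distinguishable, so they lie in some $A_l\times B_l$. These sets are open, and hence $\liminf_t\Pi_t(A_l)\Pi_t(B_l)>0$. By (9), this contradicts $G(\Pi_t)\to0$.

So every arm is played infinitely often, and $\Pi_t$ converges weakly to the point mass at $\theta$. Since $A_l$ is open and disjoint from $B_l$, (13) holds. Almost every path is therefore consistent at $\theta$.

**Asymptotic optimality.** If $\Gamma^*(\theta)=0$, the claim follows from (1). Otherwise, fix $0<\gamma_1<\gamma_2<\gamma<\gamma'<\Gamma^*(\theta)$.

By the strong law for the norms of the sufficient statistics, the log-likelihood of $t$ observations is almost surely $O(t)$-Lipschitz on $\Theta$. By convexity, the ball of radius $1/t$ around $\theta$ has prior mass at least a constant times $t^{-d}$. Hence $\liminf_tt^dZ_t>0$ almost surely.

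On the first $t$ observations, $Z_t$ is the density of $\mathbb P$ with respect to $\mathbb P_\theta$. Lemma 3 thus reads
$$\mathbb E_\theta[Z_tU(\Pi_t);E_t]\le C_0\,\psi(\gamma t).$$
By Markov's inequality and the Borel–Cantelli lemma, almost surely on $E_\infty$ we have $Z_tU(\Pi_t)\le t^2\psi(\gamma t)$ for all large $t$. Consequently, for all large $t$,
$$U(\Pi_t)\le t^{d+3}e^{-\sqrt{\gamma t}}<\psi(\gamma_2t).$$
Lemma 4 now gives $\liminf_t\Gamma(\theta,w_t)\ge\gamma_1$ almost surely. Letting $\gamma_1\uparrow\Gamma^*(\theta)$ along a sequence and applying (1) completes the proof. ∎
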